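# Leave-One-Out Parameter Selection for the Gaussian Support Vector Machine: An Oracle Inequality and Universal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** Leave-one-out (LOO) bounds for the support vector machine (SVM) rest on the premise that minimizing the LOO error selects good parameters. We prove this premise for the Crammer-Singer SVM with the Gaussian kernel. For every distribution in fixed dimension, with $l$ examples and $k$ classes, the selected machine has expected error within $(k/l)^{1/3}$, up to logarithmic factors, of that of the best parameters. The penalty and the bandwidth may range over a continuum that includes unstable and interpolating machines. The exponent $1/3$ is optimal. For two classes the procedure is universally consistent. These statements treat scores within a polynomially small tolerance as ties. For two classes, grid search and inputs with a density, we also prove consistency with no tolerance.

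**Keywords** Support vector machine; Parameter selection; Leave-one-out error; Oracle inequality; Universal consistency

## 1 Introduction

The Gaussian SVM depends on a penalty $C$ and a kernel parameter $\gamma$. A classical way to choose them is to minimize the LOO error. Since this is expensive, Jaakkola and Haussler [15], Joachims [16], and Vapnik and Chapelle [24] bounded the LOO error from a single fit. Zhao and Yang [26] proposed such a bound for the Crammer-Singer multiclass SVM [8], and judged it by how closely its minimizer follows that of the LOO error. This programme takes for granted that the minimizer of the LOO error is a good choice. The usual justification is that the LOO error is almost unbiased. But unbiasedness concerns parameters fixed in advance, and does not prevent a search from finding a bad machine with a small LOO error.

Existing theory does not close this gap. Distribution-free LOO bounds are known for nearest neighbour and potential function rules [21, 10]. The bounds of Kearns and Ron [17] need finite VC dimension, which the Gaussian machine lacks. Stability bounds [4, 12, 5] control a margin loss only when its width is large compared with $C$, so they give nothing for $C\ge1$. The inequalities of [1] also assume stability, and the recent sharp margin bound of [14] concerns the hard-margin machine on separable data. Consistent and adaptive tuning of the Gaussian SVM is known through a separate validation set [23, 13]. To our knowledge, neither an oracle inequality nor consistency has been proved for selection by the LOO error.

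In this paper we prove both.

- The test margins are essentially no worse than the LOO margins, simultaneously over a very large range of $(C,\gamma)$ and for every distribution (Theorem 4).
- LOO selection satisfies an oracle inequality with leading constant one and remainder $(k/l)^{1/3}$, up to logarithmic factors (Theorem 5). The exponent cannot be improved (Theorem 8).
- For two classes, LOO selection is universally consistent when numerical ties are broken at random (Theorem 6). When the inputs have a density, grid search with the unmodified LOO error is consistent too (Theorem 7).

The proof replaces the machine by small machines attached to the cubes of a grid. In a crowded cube, the LOO error dominates the training error, which obeys a VC bound. This comparison is due to Kearns and Ron [17]. The other cubes may overfit, but their LOO deviations are centred and largely independent, so they cancel.

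The replacement uses a weighted estimate in the spirit of Combes and Thomas [6], and the Taylor features studied in [7]. Related decay estimates are known for Green's function kernels [22], and SVMs that are local by design are analysed in [11]. Here the local machines occur only in the proof.

Section 2 describes the machine. Section 3 derives the uniform bound, Section 4 applies it to parameter selection, and Section 5 concludes.

## 2 Crammer-Singer multiclass SVM

Let $T=\{z_1,\dots,z_l\}$ consist of independent examples $z_i=(x_i,y_i)$ from a distribution $P$ on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y=\{1,\dots,k\}$. Training sets are multisets, and $T^t=T\setminus\{z_t\}$. We write $(X,Y)$ for an independent test example and $R^*$ for the Bayes error.

Let $H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-\gamma|x-x'|^2)$. The margin of a score vector $v\in\mathbb R^k$ is
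$$m(v,y)=v^y-\max_{r\ne y}v^r .$$
It is concave and $\sqrt2$-Lipschitz in $v$. For $\theta=(C,\gamma)$, the machine $f_T=f_{T,\theta}\in H^k$ minimizes
$$\frac12\|f\|^2+\sum_i\ell_i(f(x_i)),\qquad \ell_i(v)=C\,(1-m(v,y_i))_+ , \tag{1}$$
and predicts $\arg\max_r f_T^r(x)$. The optimality conditions are
$$f_T=\sum_i\alpha_iK(x_i,\cdot),\qquad -\alpha_i\in\partial\ell_i(f_T(x_i)),\qquad |\alpha_i|\le\sqrt2\,\alpha_i^{y_i}\le\sqrt2\,C. \tag{2}$$
The objective for $T^t$ is 1-strongly convex and has the subgradient $\alpha_tK(x_t,\cdot)$ at $f_T$. Hence
$$\|f_T-f_{T^t}\|\le|\alpha_t|. \tag{3}$$

We also use (1) with a general feature map $\phi$ into a Hilbert space, with $\|\phi(x)\|\le1$. The scores are then $(\langle w^r,\phi(x)\rangle)_r$ and the penalty is $\frac12\sum_r\|w^r\|^2$. The optimal scores depend on $\phi$ only through its kernel.

For $k=2$ we code the labels as $\pm1$ and put $u=f_T^1-f_T^2$. The margin is $yu(x)$, and
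$$u=\sum_i a_iy_iK(x_i,\cdot),\qquad 0\le a_i\le2C,\qquad a_i=2C\ \text{ if }\ y_iu(x_i)<1. \tag{4}$$
Put $S=\sum_iy_iK(x_i,\cdot)$. If $2Cl\le1$, then $u=2CS$, because this function is bounded by 1 and so satisfies the optimality conditions.

Throughout, $l\ge3$, $L\ge2\log l$ is a free parameter, and
$$\Theta(L)=(0,e^L]\times[e^{-L},e^L],\qquad \tau=e^{-L},\qquad A=e^{2L}.$$
Note that $3le^L\le A$. The letter $c$ denotes absolute constants, and $c_d$ constants depending only on $d$.

## 3 Derivation of the uniform LOO bound

We first define the quantities to be compared and the structure used to compare them.

**Definition 1. (LOO error)** The distribution functions of the test margin and of the LOO margin are
$$F_\theta(s)=P\{m(f_{T,\theta}(X),Y)\le s\mid T\},\qquad \hat F_\theta(s)=\frac1l\,\big|\{t: m(f_{T^t,\theta}(x_t),y_t)\le s\}\big|.$$
The risk is $R(f_{T,\theta})=F_\theta(0)$, and the LOO error is $R_{\rm LOO}(\theta)=\hat F_\theta(0)$.

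**Definition 2. (Local system)** Partition $\mathbb R^d$ into the half-open cubes $Q$ of a regular grid. Let $Q^*$ be the union of $Q$ and its $3^d-1$ neighbours. A local system of dimension $V\ge1$ assigns, measurably, a set $E_Q(T)\subset Q\times\mathcal Y$ to every cube and every finite training set, so that:

(a) $E_Q(T)$ depends only on the examples with inputs in $Q^*$;

(b) for each $Q$, all the sets $E_Q(T)$ belong to one class of VC dimension at most $V$;

(c) if $z\in T$ and $z\in E_Q(T)$, then $z\in E_Q(T\setminus\{z\})$.

We write $E(T)=\bigcup_QE_Q(T)$.

The bound follows from three lemmas.

**Lemma 1.** *Let $g_T$ be the score function of (1) with feature map $\phi$ and penalty $C$.*

*(1) If $m(g_T(x_t),y_t)\le s<1$, then $m(g_{T^t}(x_t),y_t)\le s$.*

*(2) Let $g'_T$ correspond to $\phi'$ and $C'$. Suppose that $|T|\le l$, that $C,C'\le e^L$, and that $|C-C'|\le\eta\le1$. If $\|\phi-\phi'\|\le\eta$ at $x$ and at every input of $T$, then $|g_T(x)-g'_T(x)|\le3A\sqrt\eta$.*

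**Proof:** (1) Compare each of the two minimizers with the other in its own objective, and add the inequalities. This gives $\ell_t(g_{T^t}(x_t))\ge\ell_t(g_T(x_t))\ge C(1-s)>0$, which is the claim.

(2) By (2), both minimizers $w,w'$ have norm at most $A$. On the ball of radius $A$, the objectives differ by at most
$$l\,[\eta(1+\sqrt2A)+\sqrt2\,e^LA\eta]\le A^2\eta .$$
Adding the two strong convexity inequalities gives $\|w-w'\|^2\le2A^2\eta$. The scores at $x$ therefore differ by at most $\sqrt2A\sqrt\eta+A\eta$. □

**Lemma 2.** *Let $\gamma=1/2$, $C\le e^L$, $N\ge d$ and $\rho=18N^{3/2}$. Suppose that $T$ and $T'$ have at most $l$ examples each, and have the same examples in the open ball of radius $\rho$ about $x$. Then*
$$|f_T(x)-f_{T'}(x)|\le3Ae^{-N}.$$

**Proof:** Take $x=0$ and write $h=f_T-f_{T'}=\sum_i\beta_iK(x_i,\cdot)$. An example inside the ball is listed once, with $\beta_i=\alpha_i-\alpha_i'$. The other examples of $T$ and $T'$ are listed separately. By (2), $\sum_i|\beta_i|\le A$, so $|h|\le A$ everywhere. Monotonicity of the subdifferential gives
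$$\langle\beta_i,h(x_i)\rangle\le0\qquad\text{when }|x_i|<\rho. \tag{5}$$

Put $\zeta=1/(9N)$, $a=\zeta/2$ and $a'=\sqrt{1-a^2}$. Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$, and define
$$\psi(x)=\exp\Big(-(a^2+\zeta aa')|x|^2+\sqrt{1+\zeta^2}\,(aG+\mathrm ia'G')\cdot x\Big).$$
For $p,q\in\mathbb R^d$, integration over $G'$ and then over $G$ gives
$$\mathbb E\,e^{\mathrm i\zeta G\cdot G'+p\cdot G+\mathrm iq\cdot G'}=\nu\exp\frac{|p|^2-2\zeta\,p\cdot q-|q|^2}{2(1+\zeta^2)},\qquad \nu=(1+\zeta^2)^{-d/2}.$$
Substituting $p=\sqrt{1+\zeta^2}\,a(x+x')$ and $q=\sqrt{1+\zeta^2}\,a'(x-x')$, we obtain
$$\mathbb E\big[e^{\mathrm i\zeta G\cdot G'}\psi(x)\overline{\psi(x')}\big]=\nu\,e^{-\zeta^2a'|x|^2}K(x,x'). \tag{6}$$
Moreover,
$$\mathbb E|\psi(x)|^4=\exp\big(4a\,[a(1+2\zeta^2)-\zeta a']\,|x|^2\big)\le1.$$
Thus $\Psi=\sum_i\beta_i\psi(x_i)\in\mathbb C^k$ satisfies $\mathbb E|\Psi|^4\le A^4$, by Minkowski's inequality. From (5), (6) and $a'\ge1/2$,
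$$\mathbb E\big[\cos(\zeta G\cdot G')\,|\Psi|^2\big]=\nu\sum_ie^{-\zeta^2a'|x_i|^2}\langle\beta_i,h(x_i)\rangle\le A^2e^{-\zeta^2\rho^2/2}=A^2e^{-2N}.$$

Since $\mathbb Ee^{\pm G\cdot G'/2}=(4/3)^{d/2}\le e^{d/6}$, we have $\Pr(|\zeta G\cdot G'|>1)\le2e^{-4N}$. Also $\cos v\ge\frac12-\frac32\mathbf 1\{|v|>1\}$. The Cauchy-Schwarz inequality now gives
$$\mathbb E|\Psi|^2\le(2+3\sqrt2)A^2e^{-2N}.$$
Finally, (6) with first argument $0$ shows that $\nu h(0)=\mathbb E[e^{\mathrm i\zeta G\cdot G'}\overline\Psi]$. Since $\nu^{-1}\le e^{1/162}$, the lemma follows. □

**Lemma 3.** *For a local system of dimension $V$ and any $\xi\ge1$, with probability at least $1-3\sqrt l\,(3^d+2l)e^{-\xi}$,*
$$P(E(T))\le\frac1l\,\big|\{t:z_t\in E(T^t)\}\big|+c\,3^d\xi\,(V/l)^{1/3}.$$

**Proof:** Let $\Pi$ be a Poisson process with intensity $lP$. Put $\mu_Q=lP(Q\times\mathcal Y)$, $n_Q=\Pi(Q\times\mathcal Y)$ and
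$$Z_Q=lP(E_Q(\Pi))-\sum_{z\in\Pi}\mathbf 1\{z\in E_Q(\Pi\setminus\{z\})\}.$$
Then $-n_Q\le Z_Q\le\mu_Q$, so $\sum_Q Z_Q$ converges absolutely. The Mecke identity [18, Chapter 4] states that $\mathbb E\sum_{z\in\Pi}h(z,\Pi\setminus\{z\})=l\int\mathbb Eh(z,\Pi)\,dP(z)$ for $h\ge0$. It gives $\mathbb EZ_Q=0$.

By (c), $Z_Q\le\sup_E\,[lP(E)-\Pi(E)]$, where $E$ ranges over the class in (b). The VC inequality [2, Section 3] says that, with probability at least $1-e^{-\xi}$, the frequencies in $n$ independent draws differ from the probabilities by at most $c\sqrt{(V+\xi)/n}$, uniformly over this class. Apply it conditionally on $n_Q$. Treating $n_Q\le\mu_Q$ and $n_Q>\mu_Q$ separately, we get
$$Z_Q\le(\mu_Q-n_Q)_++c\sqrt{\mu_Q(V+\xi)}$$
with probability at least $1-e^{-\xi}$. The Poisson lower tail is $\Pr(\mu_Q-n_Q>\sqrt{2\mu_Q\xi})\le e^{-\xi}$. Therefore
$$\Pr\Big(Z_Q>c\sqrt{\mu_Q(V+\xi)}\Big)\le2e^{-\xi},\qquad \mathbb E(Z_Q)_-=\mathbb E(Z_Q)_+\le c\sqrt{\mu_QV}. \tag{7}$$

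Put $M=l^{2/3}V^{1/3}$. Call $Q$ heavy if $\mu_Q>M$, and light otherwise.

There are at most $l$ heavy cubes, and $\sum_{\rm heavy}\sqrt{\mu_Q}\le l/\sqrt M$. By (7), except with probability $2le^{-\xi}$,
$$\sum_{\rm heavy}Z_Q\le c\,l\sqrt{(V+\xi)/M}\le c\,\xi M .$$

For a light cube we bound the variance, omitting the index $Q$. We have $\mathbb EZ_+^2\le\mu\,\mathbb EZ_+$ and
$$\mathbb EZ_-^2\le\mathbb E[Z_-n]=\mu\,\mathbb EZ_-+\mathbb E[Z_-(n-\mu)]\le\mu\,\mathbb EZ_-+\tfrac12\mathbb EZ_-^2+\tfrac12\mu .$$
By (7), $\mathbb EZ^2\le3\mu\,\mathbb EZ_++\mu\le c\mu\sqrt{MV}$. Hence
$$\sum_{\rm light}\mathbb EZ_Q^2\le c\,l\sqrt{MV}=cM^2 .$$

Divide the cubes into $3^d$ groups according to their grid coordinates modulo 3. Within a group the blocks $Q^*$ are disjoint, so the $Z_Q$ are independent by (a). Bernstein's inequality [3, Section 2.8] says that a sum of independent centred variables, bounded above by $M$ and of total variance $v$, exceeds $\sqrt{2v\xi}+M\xi/3$ with probability at most $e^{-\xi}$. It extends to our countable sums by passage to the limit. So the light cubes of one group contribute at most $c\xi M$, except with probability $e^{-\xi}$.

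Altogether $\sum_QZ_Q\le c3^d\xi M$, except with probability $(3^d+2l)e^{-\xi}$. The event $|\Pi|=l$ has probability at least $1/(3\sqrt l)$, and conditionally on it $\Pi$ has the law of $T$. Conditioning and dividing by $l$ completes the proof. □

Combining the lemmas gives the uniform bound.

**Theorem 4.** *There is an absolute constant $\kappa$ such that, for every $P$, with probability at least $1-e^{-L}$,*
$$F_\theta(s-e^{-L})\le\hat F_\theta(s)+L^{\kappa d}\,(k/l)^{1/3}\qquad\text{for all }\theta\in\Theta(L),\ |s|\le\tfrac12 . \tag{8}$$

**Proof:** We may assume $d\le L$ and $k\le l$, since otherwise the remainder exceeds 1. Put $N=5L$, $\rho=18N^{3/2}$ and $\eta=e^{-2N}$.

*Local machines.* Fix $\theta'\in\Theta(L)$ and rescale the inputs so that its kernel parameter is $1/2$. Take the grid of side $\rho$. With the origin at the centre of a cube $Q$, the kernel has the feature map
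$$\phi(x)=\big(e^{-|x|^2/2}x^j/\sqrt{j!}\big)_{j\in\mathbb N_0^d}.$$
Let $\phi_Q$ keep the coordinates of total degree at most $q=\lceil4d\rho^2\rceil$. Their number is $D\le(q+1)^d\le L^{cd}$. For $x\in Q^*$ we have $|x|^2\le9d\rho^2/4$, and so
$$\|\phi(x)-\phi_Q(x)\|^2=\Pr\{{\rm Poisson}(|x|^2)>q\}\le2^{-q}e^{|x|^2}\le\eta^2 .$$
Let $g_{Q,T}$ be the machine with features $\phi_Q$ and the penalty of $\theta'$, trained on the examples with inputs in $Q^*$. Lemma 2 and Lemma 1(2) give
$$|f_{T,\theta'}(x)-g_{Q,T}(x)|\le6Ae^{-N}\qquad\text{for }x\in Q,\ |T|\le l. \tag{9}$$

For a fixed $s'<1$, define
$$E_Q(T)=\{(x,y):x\in Q,\ m(g_{Q,T}(x),y)\le s'\}.$$
Property (a) is clear, and (c) is Lemma 1(1). On $n$ examples, membership in such a set is determined by the signs of $n(k-1)$ affine functions of $w\in\mathbb R^{kD}$. By Sauer's lemma, shattering $n\ge kD+1$ examples requires $2^n\le(enk/(kD+1))^{kD+1}$. Thus (b) holds with $V\le ckD\log k\le kL^{cd}$, and Lemma 3 applies.

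*A net of parameters.* In the original coordinates, the Gaussian kernel also has the feature map $\phi_\gamma(x)=(4\gamma/\pi)^{d/4}e^{-2\gamma|\cdot-x|^2}\in L^2(\mathbb R^d)$. With $v=\log(\gamma/\gamma')$,
$$\|\phi_\gamma(x)-\phi_{\gamma'}(x)\|^2=2-2\cosh(v/2)^{-d/2}\le dv^2/8 .$$
Take a net of $\Theta(L)$ with mesh $\eta$ in $C$ and $\eta/\sqrt d$ in $\log\gamma$. Let $s'$ range over the multiples of $\tau/4$ in $[-1,1/2]$. There are at most $e^{cL}$ pairs $(\theta',s')$. Apply Lemma 3 to each, with $\xi$ a sufficiently large constant multiple of $L$. With probability at least $1-e^{-L}$, all the conclusions hold with remainder at most $L^{\kappa d}(k/l)^{1/3}$.

Given $(\theta,s)$, choose a neighbouring net point $\theta'$ and a threshold $s'\in[s-\tau/2,s-\tau/4]$. By (9) and Lemma 1(2), the margins of $f_{T,\theta}$ and $g_{Q,T}$ differ on $Q$ by at most $9\sqrt2Ae^{-N}\le\tau/4$. The same holds for each $T^t$. Hence
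$$F_\theta(s-\tau)\le P(E(T)),\qquad \frac1l\big|\{t:z_t\in E(T^t)\}\big|\le\hat F_\theta(s),$$
and (8) follows. □

By (2) and (3), the LOO margin of $z_t$ is at least $m(f_T(x_t),y_t)-2\alpha_t^{y_t}$. So (8) remains true when $\hat F_\theta$ is computed from these single-fit quantities, which are of the kind considered in [15, 16, 26].

## 4 Parameter selection by the LOO error

The shift $e^{-L}$ in (8) calls for a convention on near ties.

**Definition 3. (Numerical ties)** Put
$$\lambda_0(m)=\min\{1,(1-m/\tau)_+\},\qquad \lambda_1(m)=\min\{1,(1/2-m/(2\tau))_+\}.$$
For $\lambda\in\{\lambda_0,\lambda_1\}$, let $R_\lambda(f_{T,\theta})=\int\lambda\,dF_\theta$ and $R_{{\rm LOO},\lambda}(\theta)=\int\lambda\,d\hat F_\theta$. Given a fixed candidate set $\Theta\subset\Theta(L)$, a LOO choice is a measurable $\hat\theta\in\Theta$ that minimizes $R_{{\rm LOO},\lambda}$ to within $1/l$.

Both functions equal the 0-1 loss when $|m|\ge\tau$. The function $\lambda_0$ penalizes near ties, so $R\le R_{\lambda_0}$. We use $\lambda_1$ only for $k=2$. It is then the error probability of the rule ${\rm sign}(u(x)+\tau U)$, with $U$ uniform on $[-1,1]$.

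**Theorem 5.** *There is an absolute constant $\kappa'$ such that, for every $P$, every $\Theta\subset\Theta(L)$ and every LOO choice,*
$$\mathbb ER_\lambda(f_{T,\hat\theta})\le\inf_{\theta\in\Theta}\mathbb ER_\lambda(f_{T^l,\theta})+L^{\kappa'd}\,(k/l)^{1/3}. \tag{10}$$
*Here $T^l$ is a sample of size $l-1$.*

**Proof:** Write $\lambda(m)=\int\mathbf 1\{m\le s\}\,d\sigma(s)$, where $\sigma$ is uniform on $[0,\tau]$ or on $[-\tau,\tau]$. Apply Theorem 4 with $2L$ in place of $L$, so that the shift is $\tau^2$, and integrate against $\sigma$. Since $\lambda$ is $1/\tau$-Lipschitz, with probability at least $1-\tau^2$,
$$R_\lambda(f_{T,\theta})\le R_{{\rm LOO},\lambda}(\theta)+\tau+(2L)^{\kappa d}(k/l)^{1/3}\qquad\text{for all }\theta\in\Theta .$$
Use this at $\hat\theta$ and take expectations. For each fixed $\theta\in\Theta$,
$$\mathbb ER_{{\rm LOO},\lambda}(\hat\theta)\le\mathbb ER_{{\rm LOO},\lambda}(\theta)+1/l=\mathbb ER_\lambda(f_{T^l,\theta})+1/l.$$
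The terms $\tau$, $\tau^2$ and $1/l$ are absorbed in the remainder. □

For example, $L=2\log l$ allows every $C\le l^2$ and every $\gamma\in[l^{-2},l^2]$, with tolerance $l^{-2}$.

For the next two theorems, $d$, $k$ and $P$ are fixed, $l\to\infty$ and $L=l^{o(1)}$. We call the candidate sets *rich* if they contain points $\theta_l=(C_l,\gamma_0)$ with $\gamma_0$ fixed, $C_l\to0$ and $lC_l\to\infty$. The grid of powers of 2 between $1/l$ and $l$ in both coordinates is rich. Put $\pi(x)=\max_rP(Y=r\mid X=x)$.

**Theorem 6.** *Suppose the candidate sets are rich. The expected error of the ordinary rule $\arg\max_rf^r_{T,\hat\theta}(x)$ tends to $R^*$ in each of the following cases:*

*(1) $k=2$, $\lambda=\lambda_1$, and $P$ is arbitrary;*

*(2) $k$ is arbitrary, $\lambda=\lambda_0$, and $\pi(X)>1/2$ almost surely.*

The condition in (2) is the usual sufficient condition for calibration of the Crammer-Singer loss, which is not calibrated in general [25].

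**Proof:** In both cases $\pi\ge1/2$. Let $y^*(x)$ be a most probable class. Put $b=2\pi-1$ and $m^*(x)=m(f(x),y^*(x))$, and let $\bar m$ be $m^*$ clipped to $[-1,1]$. Let $\mathcal H(f)=\mathbb E(1-m(f(X),Y))_+$. Every class other than $y^*$ has margin at most $-m^*$, so
$$\mathcal H(f)\ge\mathbb E[\pi(1-\bar m)+(1-\pi)(1+\bar m)]=2R^*+\mathbb E[b(1-\bar m)]. \tag{11}$$
The value $2R^*$ is attained by the indicator vector of $y^*(x)$. The Gaussian space $H$ is dense in $L^1(P_X)$ for every $P_X$ [23, Theorem 4.63]. Hence $\inf_{g\in H^k}\mathcal H(g)=2R^*$.

By (3), the LOO hinge loss of an example exceeds its training hinge loss by at most $2C$. Comparing $f_T$ with any $g\in H^k$ in (1) therefore gives
$$\mathbb E\mathcal H(f_{T^l,\theta_l})\le\mathcal H(g)+\frac{\|g\|^2}{2lC_l}+2C_l .$$
By (11), $\mathbb E[b(1-\bar m)]\to0$ for the machines $f_{T^l,\theta_l}$.

In case (1), $R_{\lambda_1}(f)-R^*=\mathbb E[b\lambda_1(m^*)]\le\mathbb E[b(1-\bar m)]$. Theorem 5 gives $\mathbb ER_{\lambda_1}(f_{T,\hat\theta})\to R^*$. The excess error of the ordinary rule is at most $\mathbb E[b\mathbf 1\{m^*\le0\}]\le2(R_{\lambda_1}(f)-R^*)$, which proves the claim.

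In case (2), for every $\delta>0$,
$$R_{\lambda_0}(f)-R^*\le P(m^*<\tau)\le P(b\le\delta)+\frac{\mathbb E[b(1-\bar m)]}{\delta(1-\tau)}.$$
Thus $\mathbb ER_{\lambda_0}(f_{T^l,\theta_l})\to R^*$. Theorem 5 and $R\le R_{\lambda_0}$ finish the proof. □

We next remove the tolerance when the inputs have a density. No smoothness or boundedness of the density is assumed.

**Theorem 7.** *Let $k=2$, let $P_X$ have a Lebesgue density $p$, and let $\Theta\subset\Theta(L)$ have at most $e^L$ elements. If $\hat\theta$ minimizes the unmodified error $R_{\rm LOO}$ over $\Theta$, then*
$$\mathbb ER(f_{T,\hat\theta})\le\min_{\theta\in\Theta}\mathbb ER(f_{T^l,\theta})+o(1).$$
*If the candidate sets are rich, then $\mathbb ER(f_{T,\hat\theta})\to R^*$.*

**Proof:** Almost surely the inputs are distinct, so the functions $K(x_i,\cdot)$ are linearly independent. By (4), $u$ is then a nonzero analytic function, and $P_X(u=0)=0$. Thus $R$ is the ordinary error, and the second assertion follows from the first and the proof of Theorem 6. As in Theorem 5, the first assertion follows once we show
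$$\mathbb E\max_{\theta\in\Theta}\big(R(f_{T,\theta})-R_{\rm LOO}(\theta)\big)_+\to0. \tag{12}$$
We split $\Theta$ at $\gamma_*=L^2l^{2/d}$ and take $l$ large.

*Narrow kernels, $\gamma\ge\gamma_*$.* Let $r_1\le r_2$ be the distances from $X$ to the two nearest inputs, and let $x_i$ be the nearest. Consider the event
$$r_2-r_1\ge\delta:=2l^{-1/d}L^{-1/2}.$$
It does not depend on $\theta$, and its probability tends to 1. Indeed, at a Lebesgue point with $p(X)>0$, the pair $(lr_1^d,lr_2^d)$ converges in law to the first two points of a homogeneous Poisson process on $(0,\infty)$.

On this event $\gamma\delta^2\ge4L$, so for every $j\ne i$,
$$K(x_j,x_i)\le e^{-4L},\qquad K(x_j,X)\le e^{-4L}K(x_i,X).$$
The first inequality gives $|y_iu(x_i)-a_i|\le1/2$. By (4), $a_i\ge\min(2C,1/2)>2Cle^{-4L}$. The second inequality then gives ${\rm sign}\,u(X)=y_i$.

The same argument applies to each pair $(T^t,x_t)$. Hence, uniformly over these $\theta$, the risk and the LOO error differ from those of the nearest neighbour rule by $o(1)$ in expectation. For that rule, the LOO error estimates the risk with mean squared error at most $7/l$ [21; 9, Chapter 24]. This proves (12) for narrow kernels.

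*Wide kernels, $\gamma<\gamma_*$.* For $C\le1/(2l)$, neither the classifier nor its LOO versions depend on $C$. So we may assume $2C\ge1/l$. By Theorem 4 with $L^9$ in place of $L$ and $s=0$, it suffices to prove
$$\mathbb E\max_\theta P_X\big(|u|\le e^{-L^9}\big)\to0. \tag{13}$$

Let $\Omega=\{x:|x|\le L,\ p(x)\le L\}$. Let $\mathcal A$ be the event that $X\in\Omega$ and that some input $x_i\in\Omega$ has $|x_i-X|\le Ll^{-1/d}$. This event does not depend on $\theta$. Lebesgue's differentiation theorem, applied to $p\,\mathbf 1\{|x|\le B,\ p\le B\}$ for each fixed $B$, shows that $\Pr(\mathcal A)\to1$. Such an input satisfies $K(x_i,X)\ge e^{-L^4}$.

Put $\epsilon=e^{-L^5}$. We first bound the probability that $\mathcal A$ holds and $|S(X)|\le\epsilon$. Fix $X$, all examples other than $z_i$, and a value of $y_i$. If $x_i$ witnesses $\mathcal A$, then $K(x_i,X)$ must lie in a subinterval of $[e^{-L^4},1]$ of length at most $2\epsilon$. Since $\gamma\ge e^{-L}$, this confines $x_i$ to a shell about $X$ of radius at most $2L$ and thickness at most $(2\epsilon e^{L^4+L})^{1/2}$. Summing over $i$ and the two labels,
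$$\Pr\big(\mathcal A,\ |S(X)|\le\epsilon\big)\le c_d\,lL^d\,(2\epsilon e^{L^4+L})^{1/2}\le e^{-2L}. \tag{14}$$

Next put $r=L^3/\sqrt\gamma$. We claim that if $|S(x)|>\epsilon$, then some $x_0$ within distance $r$ of $x$ has $|u(x_0)|\ge\epsilon/(2l)$. If an input within that distance has $|u|\ge1$, take it. Otherwise all such inputs have $a_i=2C$, by (4). Then $|u(x)-2CS(x)|\le2Cle^{-L^6}\le C\epsilon$, and we may take $x_0=x$.

We now use Cartan's minimum modulus theorem [19, Chapter I, Theorem 11]. If $h$ is entire, $h(0)=1$, $\varrho>0$ and $0<\eta<1$, then
$$\log|h(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2e\varrho}|h(w)|$$
for all $|z|\le\varrho$ outside discs whose radii sum to at most $4\eta\varrho$.

For a real unit vector $v$, apply it to $h(z)=u(x_0+zv)/u(x_0)$, with $\varrho=2r$ and $\eta=e^{-L^2}$. Since $|u(x_0+zv)|\le2Cle^{\gamma|z|^2}$, the logarithm of the maximum is at most $cL^6$. Hence $|u(x_0+zv)|>e^{-L^9}$ on $[0,2r]$, outside a set of length at most $16\eta r$. In polar coordinates, the set $\{|u|\le e^{-L^9}\}$ has volume at most $c_d\eta r^d$ in the ball of radius $2r$ about $x_0$.

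Tile $\mathbb R^d$ by cubes of diameter $r$. Every cube that meets $\{|S|>\epsilon\}$ lies in such a ball. The cubes that meet $\Omega$ have total volume at most $c_d(L+r)^d$, and $r\le L^3e^{L/2}$. Therefore, for every $T$ and every wide kernel,
$$P_X\big(\Omega\cap\{|S|>\epsilon\}\cap\{|u|\le e^{-L^9}\}\big)\le c_dL\,e^{-L^2}(2L^3e^{L/2})^d=o(1).$$
Together with (14), this bounds the left side of (13) by $\Pr(\mathcal A^c)+|\Theta|e^{-2L}+o(1)$, which tends to 0. □

Finally we show that the exponent in (10), and hence in (8), is optimal. The example exploits rare ties in majority votes, a known source of difficulty for cross-validation [9, 17, 20].

**Theorem 8.** *For all large $l$ there are a distribution on $\mathbb R\times\{\pm1\}$ and a set $\Theta\subset\Theta(L)$ with two elements such that every LOO choice satisfies*
$$\mathbb ER_\lambda(f_{T,\hat\theta})\ge\min_{\theta\in\Theta}\mathbb ER_\lambda(f_{T^l,\theta})+c\,l^{-1/3},$$
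*where $c>0$. This holds for $\lambda_0$, for $\lambda_1$ and for the unmodified loss.*

**Proof:** Let $J=\lfloor c_0l^{1/3}\rfloor$, with $c_0$ a small constant, and let $b=\sqrt{J/l}$. Let $X$ be uniform on $\{1,\dots,J\}$ and let $P(Y=1\mid X)=(1+b)/2$. Take
$$\theta_1=\big(1/(2l),\,l\big),\qquad\theta_2=\big(1/(2l),\,l^{-2}\big).$$
For both, $u=S/l$. Let $\Delta_j$ be the sum of the labels at $j$, and let $\Delta=\sum_j\Delta_j$. For large $l$, $S(j)$ is within $1/2$ of $\Delta_j$ under $\theta_1$, and within $1/2$ of $\Delta$ under $\theta_2$. The same holds for each $T^t$, with its own sums.

Let $\mathcal B$ be the event that $\Delta\ge2$ and that $|\Delta_j|\ge2$ for all $j$. On $\mathcal B$, removing one example changes no prediction, and all scores have absolute value at least $1/(2l)\ge\tau$. The three losses then agree, and
$$R_{\rm LOO}(\theta_1)=\frac12-\frac1{2l}\sum_j|\Delta_j|,\qquad R_{\rm LOO}(\theta_2)=\frac12-\frac{\Delta}{2l}.$$
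If some $\Delta_j$ is negative, the first value is smaller by at least $2/l$, so $\theta_1$ is selected. Thus on $\mathcal B$ the excess risk equals $b\,|\{j:\Delta_j<0\}|/J$. It is always nonnegative, so
$$\mathbb ER_\lambda(f_{T,\hat\theta})-R^*\ge b\,\big(\Pr(\Delta_1<0)-\Pr(\mathcal B^c)\big).$$

Each $\Delta_j$ has mean $\sqrt{l/J}$ and variance $(1+o(1))\,l/J$. The Berry-Esseen theorem gives $\Pr(\Delta_1<0)\ge0.15$ for large $l$, and $\Pr(|\Delta_j|\le1)\le c\sqrt{J/l}$. Hoeffding's inequality gives $\Pr(\Delta\le1)\le e^{-J/4}$. Hence $\Pr(\mathcal B^c)\le c\,c_0^{3/2}+o(1)\le0.05$ for small $c_0$.

The expected excess risk of the LOO choice is therefore at least $b/10$, which has order $l^{-1/3}$. That of $f_{T^l,\theta_2}$ is at most $e^{-J/4}$, again by Hoeffding's inequality. □

## 5 Conclusions

We have shown that the LOO error is a sound criterion for choosing both parameters of the Gaussian Crammer-Singer SVM. In fixed dimension it cannot be much too optimistic anywhere in a very large parameter range, apart from numerical ties, even where the machine is unstable or interpolates. For a fixed number of classes, the cost of the selection is at most of order $l^{-1/3}$ up to logarithmic factors, and this order is attained. For two classes the selected machine is universally consistent.

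The results have three limits. The remainder grows exponentially with the dimension. The machine has no offset, as in [8, 26]. For distributions without a density, or for more than two classes, we need the tie convention of Definition 3, and we do not know whether it can be removed.
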